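# The Price of Linearization: How Much Can One Recalibration Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recalibrated prediction-powered inference (RePPI), due to Ji, Lei and Zrnic, learns the optimal score at a single pilot estimate and adds it to the labeled risk as a linear term. This keeps the objective convex and costs nothing in the classical asymptotic regime. We determine its cost outside that regime. With $n$ labels and $d$ parameters, any method that uses the unlabeled data through $k$ adaptive rounds of $O(d)$ averages has worst-case effective sample size at most $n(n/d)^{1-2^{-k}}$, up to factors logarithmic in $d$. This holds for every learner, even with perfect predictions and unlimited unlabeled data. In particular, one recalibration can guarantee a gain of only about $\sqrt{n/d}$. We also construct an iterated method that attains the bound for every convex Lipschitz loss, without smoothness, curvature or a unique minimizer. For each fixed $k$, the two bounds match up to constants in fixed dimension, and up to logarithmic factors for all $d\le n$.

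## 1 Introduction

Many studies can afford only a small number of measured outcomes, while a pre-trained model can predict the outcome for nearly every unit. Prediction-powered inference (PPI) combines the two sources without assuming that the predictions are correct (Angelopoulos et al., 2023a,b). Its benefit is usually reported as an effective sample size: the number of labels that a labeled-only analysis would need to reach the same accuracy. With accurate predictions, one hopes that this number approaches the size of the whole dataset.

### 1.1 Linear Imputed Losses

Ji et al. (2025) connect PPI to the surrogate outcome theory of Robins et al. (1994), which identifies the optimal correction as the conditional expectation of the score given the covariates and the prediction. For a general loss, this is a different regression problem at every parameter value, and the resulting objective need not be convex.

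Their method, RePPI, avoids both difficulties. It fits the regression only at a pilot estimate and uses an imputed loss that is linear in the parameter. They prove that nothing is lost to first order when the problem is fixed and regular, and the labeled and unlabeled samples have comparable sizes. In that regime the possible gain over the labeled-only estimator is bounded. We ask how large a gain linearization can deliver.

### 1.2 The Exact Limit of Linearization

Allow a method to recalibrate $k$ times, so that RePPI is the case $k=1$. We show that the optimal effective sample size is, up to logarithmic factors,

$$
n_k=n\,(n/d)^{1-2^{-k}}.\tag{1}
$$

| Recalibrations | Largest guaranteed gain $n_k/n$ | Optimal excess risk $n_k^{-1/2}$ |
|---|---|---|
| 0 (labeled only) | $1$ | $n^{-1/2}$ |
| 1 (RePPI) | $(n/d)^{1/2}$ | $d^{1/4}n^{-3/4}$ |
| 2 | $(n/d)^{3/4}$ | $d^{3/8}n^{-7/8}$ |

No choice of learner, pilot, tuning matrix or sample split improves these rates. Only another round does.

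## 2 A Review of RePPI and Linearized Methods

### 2.1 Recalibrated PPI

We observe $n$ i.i.d. labeled points $(X,Y,\hat Y)$ and $N$ independent unlabeled points $(X,\hat Y)$ from the same population. Write $Z=(X,Y)$. For a loss $\ell_\theta$ that is convex in $\theta\in\Theta\subseteq\mathbb R^d$, define

$$
L(\theta)=\mathbb E\,\ell_\theta(Z),\qquad \theta^\star\in\arg\min_\Theta L,\qquad \mathcal E(\theta)=L(\theta)-L(\theta^\star).
$$

RePPI splits the labeled data into three folds. It computes a pilot $\hat\theta_0$ on one fold and fits $\hat s\approx\mathbb E[\nabla\ell_{\hat\theta_0}(Z)\mid X,\hat Y]$ on another. On the remaining fold $\mathcal D$, it minimizes

$$
\mathbb P_{\mathcal D}\,\ell_\theta+\frac{N}{n+N}\,\theta^\top\hat M\,(\mathbb P_N\hat s-\mathbb P_{\mathcal D}\hat s).\tag{2}
$$

Here $\mathbb P_{\mathcal D}$ and $\mathbb P_N$ are averages over the fold and the unlabeled data, and $\hat M$ is a tuning matrix computed from labeled data. The folds are then rotated and the three estimates averaged.

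### 2.2 Linearized Methods

The unlabeled data enter (2) only through $\mathbb P_N\hat s$. Every linear imputed loss has this property, and it is the only property our lower bound uses.

**Definition 1.** A *$(k,q)$-linearized method* observes the labeled sample and may randomize. In each of $k$ rounds, it chooses $q$ integrable real functions of $(X,\hat Y)$ based on everything it has seen, and receives their averages over unlabeled data. It then outputs $\hat\theta$. When $N=\infty$, the averages are exact expectations.

RePPI is $(1,3d)$-linearized for every learner. In Definition 1 the functions need not be scores, and the estimator need not be unbiased or minimize anything.

### 2.3 Theoretical Contribution

1. **A lower bound for all linearized methods.** For a single quantile, the exponent $3/4$ is familiar from the Bahadur–Kiefer remainder, and its iterates from interpolation search. Those results concern particular estimators or threshold probes. Theorem 1 allows arbitrary exact averages, chosen adaptively and mixing all coordinates, for every $d\le n$.

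2. **A matching method without regularity conditions.** The analyses of objectives like (2) that we know of use smoothness or curvature. Theorem 2 needs only convexity and a Lipschitz bound, and has the optimal polynomial dependence on both $n$ and $d$.

Appendix A discusses earlier work and the techniques we borrow.

## 3 Main Results

### 3.1 The Lower Bound

Let $\phi_\omega$ be the Huber function with derivative $\max\{-1,\min\{1,t/\omega\}\}$, and let $\phi_0(t)=|t|$. Consider the loss $\ell_\theta(Z)=\phi_\omega(X^\top\theta-Y)$, where $X$ is uniform on the standard basis $\mathbf e_1,\dots,\mathbf e_d$.

**Theorem 1.** *Fix integers $k,Q\ge1$. There is $c_0>0$, depending only on $k$ and $Q$, such that the following holds for all $n\ge d\ge1$. Suppose that $\hat Y=Y$ and $N=\infty$, and let $\hat\theta$ be the output of any $(k,Qd)$-linearized method.*

*(a) Let $\Theta$ be the unit ball and $0\le\omega\le c_0/\sqrt d$. For some distribution with $Y\in[0,d^{-1/2}]$,*

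$$
\mathbb E\,\mathcal E(\hat\theta)\ge\frac{c_0}{\sqrt{n_k\log^{k+1}(2d)}}.
$$

*(b) Let $\Theta=[0,1]^d$ and $\omega=0$. For some distribution under which $Y\mid X$ has a density on $[0,1]$ with values in $[1/2,3/2]$,*

$$
\frac1d\,\mathbb E\|\hat\theta-\theta^\star\|^2\ge\frac{c_0\,d}{n_k\log^{k+1}(2d)}.
$$

The labeled-only rates in these two problems are $n^{-1/2}$ and $d/n$, so both parts give the effective sample size (1). Part (a) includes smooth losses. Part (b) shows that the limit persists when the risk is well conditioned.

Under the same assumptions, standard PPI with imputed loss $\ell_\theta(X,\hat Y)$ minimizes $L$ itself and has zero error. The entire error in Theorem 1 is therefore due to linearization.

**Remark 1.** Noisy predictions do not evade the bound. If $\hat Y$ is drawn from a fixed kernel given $(X,Y)$, a method with perfect predictions can simulate both the noisy labeled data and the expectations.

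**Remark 2.** We take $N=\infty$ because, for finite $N$, one exact real-valued average can store a whole histogram in its digits. Corollary 2 below gives a bound for RePPI itself at every finite $N$.

### 3.2 Iterated RePPI: A Matching Method

**Assumption 1.** The set $\Theta$ is a closed convex subset of the unit ball. The loss is integrable, and is convex and 1-Lipschitz in $\theta\in\mathbb R^d$. The symbol $\nabla\ell_\theta(z)$ denotes a fixed measurable subgradient.

We make two changes to RePPI. First, the pilot is a list $\pi=(\theta_1,\dots,\theta_m)$ of points, and we recalibrate the averaged score

$$
h_\pi(z)=\frac1m\sum_{t=1}^m\nabla\ell_{\theta_t}(z).
$$

This is still a single $d$-dimensional regression. Second, we average over random perturbations of the linear term instead of minimizing one objective.

Let $m=\lfloor n/(3k+1)\rfloor\ge2$ and $N'=\lfloor N/k\rfloor\ge1$, and set

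$$
K=\min\{4d,\ 8\sqrt{2d\log m}\},\qquad \gamma_j=\tfrac1{18}(K^2/m)^{2^{-j-1}}.
$$

The *perturbation at level $\gamma$* is a random vector $\xi\in\mathbb R^d$. If $K=4d$, its density is proportional to $e^{-\gamma\|\xi\|/4}$. Otherwise $\xi\sim\mathcal N(0,128\gamma^{-2}(\log m)I)$.

> **Algorithm 1: Iterated RePPI**
>
> **Step 1.** Split the labeled data into $3k+1$ folds of size $m$, and the unlabeled data into $k$ folds of size $N'$. Each step below uses fresh folds.
>
> **Step 2.** Run projected stochastic gradient descent with step size $2/\sqrt m$. Let $\pi_0$ list the points at which gradients were evaluated. If $K^2>m$, return their average. Otherwise perform Steps 3–5 for $j=1,\dots,k$.
>
> **Step 3.** Put $h_j=h_{\pi_{j-1}}$. Use any learner to fit $\hat s_j\approx\frac{N'}{m+N'}\mathbb E[h_j(Z)\mid X,\hat Y]$.
>
> **Step 4.** Let $v_j$ be the labeled-fold average of $h_j-\hat s_j$ plus the unlabeled-fold average of $\hat s_j$.
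>
> **Step 5.** On a fold $Z_1,\dots,Z_m$, with $\xi$ at level $\gamma_j$, compute for $t=1,\dots,m$
> $$\theta_t=\mathbb E_\xi\arg\min_{u\in\Theta}\Big\{\Big\langle tv_j+\sum_{s<t}g_s-\xi,\ u\Big\rangle+\gamma_j\sum_{s<t}|\langle g_s,u-\theta_s\rangle|\Big\},$$
> $$g_t=\nabla\ell_{\theta_t}(Z_t)-h_j(Z_t).$$
> Set $\pi_j=(\theta_1,\dots,\theta_m)$.
>
> **Step 6.** Return the average $\hat\theta$ of the points in $\pi_k$.

Every optimization problem in the algorithm is convex, and the method is $(k,d)$-linearized. We treat the expectation over $\xi$ as exact.

The vector $v_j$ is an ordinary PPI estimate of the mean of $h_j$. Its mean squared error is

$$
\delta_j^2=\mathbb E\left[\frac{\operatorname{Tr}\operatorname{Cov}(h_j-\hat s_j)}m+\frac{\operatorname{Tr}\operatorname{Cov}(\hat s_j)}{N'}\right],
$$

where the covariances are taken with the fitted functions held fixed.

**Theorem 2.** *Under Assumption 1, there is a universal constant $C$ such that, for every distribution and every learner,*

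$$
\mathbb E\,\mathcal E(\hat\theta)\le C\left[\max_{j\le k}\delta_j+\frac1{\sqrt m}\left(\frac{d\min\{d,\log m\}}m\right)^{\frac12-2^{-k-1}}\right].
$$

The first term is the error of prediction-powered mean estimation, and the second is the price of linearization. If Step 3 is exact, the law of total variance and Jensen's inequality give

$$
\delta_j^2\le\frac{\sigma^2}m+\frac1{m+N'},\qquad \sigma^2=\sup_{\theta\in\Theta}\mathbb E\big\|\nabla\ell_\theta-\mathbb E[\nabla\ell_\theta\mid X,\hat Y]\big\|^2.
$$

With perfect predictions and $N=\infty$, taking $\hat s_j=h_j$ gives $\delta_j=0$. Together with Theorem 1(a), this identifies the minimax rate.

**Corollary 1.** *Let $\hat Y=Y$, $N=\infty$ and $n\ge\max\{d,6k+2\}$. Let $\mathcal R_k(n,d)$ be the minimax excess risk of $(k,Qd)$-linearized methods, maximized over the losses and sets allowed by Assumption 1. With constants depending only on $k$ and $Q$,*

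$$
\frac{c_0}{\sqrt{n_k\log^{k+1}(2d)}}\le\mathcal R_k(n,d)\le C_0\sqrt{\frac{\min\{d,\log n\}}{n_k}}.
$$

*In particular, $\mathcal R_k(n,d)\asymp n^{-1+2^{-k-1}}$ for fixed $d$.*

## 4 Why Is One Recalibration Not Enough? Stylized Model Analysis

Consider the group medians of Theorem 1(b), with perfect predictions. Fix a group $i$, and let $F$ be its distribution function. On a fold of size $m$, define $\hat F(t)=\frac dm\#\{X=\mathbf e_i,\ Y\le t\}$. With the exact score and $N=\infty$, minimizing (2) from a pilot $\theta'$ gives

$$
\theta''=\inf\{t\in[0,1]:\ F(\theta')+\hat F(t)-\hat F(\theta')\ge1/2\},\tag{3}
$$

where $\inf\emptyset=1$.

The unlabeled data supply $F$ at the pilot, but the distance from the pilot to the median must still be measured with labels. A pilot error $\varepsilon$ leaves about $m\varepsilon/d$ labels in between. Their fluctuation produces a new error of order $\sqrt{\varepsilon d/m}$.

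**Proposition 1.** *Let $m=\lfloor n/(k+1)\rfloor\ge d$. Start from $\theta'=0$, where $F(0)=0$ is known, and apply (3) on $k+1$ fresh folds. This method is $(k,d)$-linearized, and $d^{-1}\mathbb E\|\hat\theta-\theta^\star\|^2\le C_k\,d/n_k$ for every distribution in Theorem 1(b).*

Thus Theorem 1(b) is also sharp up to its logarithmic factor. It has the following consequence for finite samples.

**Corollary 2.** *In the model of Theorem 1(b), run RePPI with perfect predictions and the exact score $\hat s=\nabla\ell_{\hat\theta_0}(X,\hat Y)$. For every $N$, its worst-case mean squared error per coordinate is at least $c_0(d/n)^{3/2}/\log^2(2d)$.*

The pooled group medians have mean squared error $O(d/(n+N))$. Ji et al. (2025) observe that, with perfect predictions and $n/N\to r>0$, RePPI matches the pooled estimator. Corollary 2 shows that this equivalence ends once $N$ exceeds roughly $n^{3/2}/\sqrt d$.

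## 5 Conclusion

A linear imputed loss is efficient to first order, but the gain it can guarantee is limited to about $\sqrt{n/d}$. Each further recalibration halves the remaining gap in the exponent, and iterated RePPI attains these limits for all convex Lipschitz losses.

The results have three limitations. First, a logarithmic gap remains when $d$ grows, and the constants are not optimized. Second, the lower bound matters only when the available gain is large, so it does not affect the modest gains in the applications of Ji et al. Third, it is a worst-case statement. Losses that are both smooth and strongly convex, or outcomes with smooth densities, permit faster progress per round.

## References

- Abernethy, J., Jung, Y. H., Lee, C., McMillan, A., and Tewari, A. (2019). Online learning via the differential privacy lens. *NeurIPS*.
- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023a). Prediction-powered inference. *Science* 382.
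- Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Ao, R., Chen, H., Liu, H., Simchi-Levi, D., and Sun, W. W. (2026). PPI-SVRG: Unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470.
- Arjevani, Y., and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
- Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *SODA*.
- Carmon, D., Livni, R., and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
- Chen, X., Liu, W., and Zhang, Y. (2019). Quantile regression under memory constraint. *Ann. Statist.* 47.
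- Ji, W., Lei, L., and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
- Johnson, R., and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Jordan, M. I., Lee, J. D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38.
- Lu, X., He, X., and Li, B. (2026). Score-aware nonparametric adaptation of prediction-powered inference. arXiv:2611.31138.
- Mayo, J. J. (2026). Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097.
- Nemirovski, A., Onn, S., and Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.
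- Nisan, N., and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Price, E., and Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. *SODA*.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Sakaue, S. (2026). Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
- Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- van der Laan, L., and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.
- van Erven, T., and Koolen, W. M. (2016). MetaGrad: Multiple learning rates in online learning. *NeurIPS*.
- Xu, Z., Witten, D., and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
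- Yao, A. C., and Yao, F. F. (1976). The complexity of searching an ordered random table. *FOCS*.

## A Relationship with Broader Literature

**Efficient PPI.** Xu et al. (2025), van der Laan and van der Laan (2026), and Lu et al. (2026) study which correction to use and how to learn it. Our lower bound remains when the correction is known exactly. Ao et al. (2026) connect PPI to variance-reduced optimization for smooth losses.

**Distributed Optimization.** Objectives of the form (2) underlie SVRG (Johnson and Zhang, 2013), DANE (Shamir et al., 2014), and the surrogate likelihood of Jordan et al. (2019). Their guarantees rely on smoothness. Chen et al. (2019) give multi-round quantile regression methods under smooth densities. Arjevani and Shamir (2015) prove multi-round lower bounds for worst-case local functions, under a structural restriction on the iterates. Our labeled sample is i.i.d. and may be used in any way.

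**Quantiles and Search.** The $n^{-3/4}$ remainder for sample quantiles is due to Bahadur (1966) and Kiefer (1967). The recursion in Proposition 1 is that of interpolation search, whose probe complexity was determined by Yao and Yao (1976). We include that proposition to show sharpness, and its argument is standard.

**Adaptive Queries.** Our averages are statistical queries (Kearns, 1998) with zero tolerance. The proof of Theorem 1 follows the round-by-round pattern of pointer chasing (Nisan and Wigderson, 1993). Price and Woodruff (2013) prove round lower bounds for linear measurements in sparse recovery.

**Online Learning.** Step 5 uses the differential-stability analysis of perturbed leaders of Abernethy et al. (2019). Averaged perturbed optimizers appear in Bubeck et al. (2020) and Mayo (2026). Our penalty is an absolute-value analogue of the quadratic one in van Erven and Koolen (2016). Sakaue (2026) obtains minimax-optimal small-loss regret for convex losses, and we claim no new regret rate. Carmon et al. (2023) use the nonnegativity of the linearization remainder to obtain fast concentration. What we add is a relaxed accuracy certificate, in the sense of Nemirovski et al. (2010), that each round both consumes and produces.

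## B Proofs from Section 3

### B.1 Proof of Theorem 1

In each group, we hide a sign at a random leaf of a tree of depth $k$. We then show that a round of averages typically advances only one level down the tree, so that reading the sign takes $k+1$ rounds.

**Parameters.** Set

$$
\rho=\frac1{40k},\quad b=\Big\lceil\frac{1+2kQ}\rho\Big\rceil,\quad a=\frac\rho{8b},\quad\Lambda=\sqrt{2\log(32db^k)},\quad\eta=\frac a{2\Lambda}.
$$

For $-1\le j\le k$, let $\tau_j=\eta^{j+1}(d/n)^{1-2^{-j-1}}$, and put $\epsilon=a\tau_k$. For $1\le j\le k$, let

$$
\mu_j=a\tau_{j-1},\qquad \nu_j=\sum_{l=j}^kb^{l-j}\mu_l.
$$

Finally let $\mu_0=1/2-b\nu_1$, so that $\sum_{j=0}^k2b^j\mu_j=1$.

Since $n\ge d$, we have $\tau_j\le\eta\tau_{j-1}$ and $\tau_j^2\le\eta^2\tau_{j-1}d/n$. Also $b\eta\le1/2$ and $a\le\rho^2$. Hence $\nu_j\le2\mu_j$ and $\mu_0\ge1/4\ge a\tau_{-1}$. For $0\le j\le k$, it follows that

$$
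\Lambda\tau_j\le\mu_j/2,\qquad 2\Lambda\tau_j\sqrt{n/(d\mu_j)}\le\sqrt a\le\rho,\tag{4}
$$

$$
\epsilon+\sum_{l>j}(\tau_l+b\nu_l)\le(a+2\eta+4ab)\tau_j\le\rho\tau_j.\tag{5}
$$

For some $c_1>0$ depending only on $k$ and $Q$, we also have

$$
\epsilon^2\ge\frac{c_1d}{n_k\log^{k+1}(2d)}.\tag{6}
$$

**The distributions.** For each group $i$, take a complete $b$-ary tree of depth $k$. Identify its depth-$j$ nodes with the $b^j$ equal subintervals of $[0,d^{-1/2}]$. Each node $c$ carries a number $x_c$.

Given $X=\mathbf e_i$, draw a node of tree $i$ together with a side. A node $c$ at depth $j$ is drawn with side "left" with probability $\mu_j+x_c$, and with side "right" with probability $\mu_j-x_c$. For part (a), let $Y$ be the corresponding endpoint of $c$.

Consider the leaf with address $(J_1,\dots,J_k)\in[b]^k$ and root-to-leaf path $c_0,\dots,c_k$. There are $\sum_{l\le j}(J_l-1)b^{j-l}$ nodes at depth $j$ to the left of $c_j$. Summing their masses shows that, in the interior of the leaf, the conditional distribution function satisfies

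$$
F_i-\tfrac12=x_{c_0}+\sum_{l=1}^k\big[x_{c_l}+(2J_l-b-1)\nu_l\big].\tag{7}
$$

For part (b), sort the node–side pairs by endpoint, breaking ties in a fixed way. Assign them consecutive subintervals of $[0,1]$, of length $\mu_j$ for a pair at depth $j$. Draw $Y$ uniformly from the subinterval of the chosen pair.

In both versions, the expectation of any function of $(X,Y)$ is a known affine function of $x$.

**The prior.** Independently for each tree, draw a uniform address $J_i\in[b]^k$ and a uniform sign $S_i$. Write $c_{i,0},\dots,c_{i,k}$ for the path to $J_i$. Independently, draw $x_c\sim\mathcal N(0,\tau_j^2)$ for every node at depth $j\ge1$. Define the root values by

$$
x_{c_{i,0}}=S_i\epsilon-\sum_{l=1}^k\big[x_{c_{i,l}}+(2J_{i,l}-b-1)\nu_l\big].\tag{8}
$$

By (7), $F_i=1/2+S_i\epsilon$ inside the leaf $J_i$.

Let $\mathcal A$ be the event that $|x_c|\le\Lambda\tau_j$ for every node at every depth $j\ge1$. There are at most $2db^k$ such nodes, so $\mathbb P(\mathcal A)\ge7/8$. On $\mathcal A$, (5) gives the same bound at the roots. By (4), both versions are then probability distributions, and the densities in version (b) lie in $[1/2,3/2]$.

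The first lemma replaces the labeled sample by a few revealed coordinates.

**Lemma 1.** *There are a random set $R$ of nodes and a random seed, jointly independent of $(x,J,S)$, with $\mathbb P(c\in R)\le\rho$ for every node $c$, such that on $\mathcal A$ the labeled sample can be generated from the seed, $R$ and $(x_c)_{c\in R}$.*

*Proof.* First draw the nodes of the $n$ observations, whose law does not depend on $x$. Suppose that a node $c$ at depth $j$ is drawn $M$ times. Then $\mathbb EM=2\mu_jn/d$. On $\mathcal A$, its sides are i.i.d. Bernoulli with a parameter between $(1-\beta)/2$ and $(1+\beta)/2$, where $\beta=\Lambda\tau_j/\mu_j\le1/2$.

Let $P_-$ and $P_+$ be the laws of the $M$ sides at these two extremes. The function $p\mapsto p^y(1-p)^{M-y}$ is log-concave, so the true law dominates $\min(P_-,P_+)$. This measure has mass $1-\mathrm{TV}(P_-,P_+)$.

Put $c$ in $R$ with probability $\mathrm{TV}(P_-,P_+)$, independently across nodes. If $c\notin R$, draw its sides from the normalized minimum. Otherwise draw them from the normalized remainder, using $x_c$.

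The Kullback–Leibler divergence per side is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. By Pinsker's inequality, Jensen's inequality and (4), $\mathbb P(c\in R)\le\beta\,\mathbb E\sqrt{2M}\le\rho$. ∎

It now suffices to study an observer who sees the seed, $R$ and $(x_c)_{c\in R}$, and then makes $k$ rounds of $Qd$ exact linear queries to $x$. This experiment is defined for every $x$. On $\mathcal A$ it reproduces the given method, which we extend arbitrarily to inconsistent answers.

Let $T_j$ be everything the observer has seen after $j$ rounds. Define

$$
\mathcal C_{i,j}=\big((J_{i'},S_{i'})_{i'\ne i},\ J_{i,1},\dots,J_{i,j}\big),\qquad V_{i,j}=(J_{i,j+1},\dots,J_{i,k},S_i).
$$

Let $\Delta_{i,j}$ be the total variation distance between the law of $(\mathcal C_{i,j},T_j,V_{i,j})$ and the law obtained by replacing $V_{i,j}$ with an independent uniform variable. Put $\Delta_j=d^{-1}\sum_i\Delta_{i,j}$.

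**Lemma 2.** *For $0\le j\le k$, $\Delta_j\le(4j+1)\rho$.*

*Proof.* Resampling $(J_i,S_i)$ changes only the root value of tree $i$, which is revealed with probability at most $\rho$. Hence $\Delta_0\le\rho$. Now fix $j\ge1$.

*Step 1: Few path nodes are exposed.* The queries of rounds $1,\dots,j$ are determined by $T_{j-1}$. Let $U$ be a set of depth-$j$ nodes. Call $c\in U$ *hidden in $U$* if some vector $y$ supported on $U$ satisfies $y_c=1$ and $\|y\|^2\le2$, and is annihilated by all these queries. Otherwise call $c$ *exposed in $U$*.

At most $2kQd$ nodes are exposed in any $U$. Indeed, let $\Pi$ be the orthogonal projection of $\mathbb R^U$ onto the common kernel of the queries. Then $\sum_c(1-\Pi_{cc})\le kQd$. Whenever $\Pi_{cc}\ge1/2$, the $c$th column of $\Pi$ divided by $\Pi_{cc}$ shows that $c$ is hidden.

Let $U_i$ consist of all depth-$j$ nodes outside $R\cup\{c_{i',j}:i'\ne i\}$. Let $N_i$ count the children of $c_{i,j-1}$ that are exposed in $U_i$. The set $B=\bigcap_iU_i$ differs from $U_i$ by at most the node $c_{i,j}$. Moreover, a node of $B$ that is exposed in $U_i$ is exposed in $B$. Therefore

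$$
\sum_iN_i\le d+2kQd.
$$

Let $E_i$ be the event that $c_{i,j}$ lies in $R$ or is exposed in $U_i$. The exposed children of $c_{i,j-1}$ are determined by $(\mathcal C_{i,j-1},T_{j-1})$, while $J_{i,j}$ is a coordinate of $V_{i,j-1}$. Thus $\mathbb P(E_i)\le\rho+\mathbb EN_i/b+\Delta_{i,j-1}$, and

$$
\frac1d\sum_i\mathbb P(E_i)\le2\rho+\Delta_{j-1}.\tag{9}
$$

*Step 2: A hidden node masks the rest of its path.* Fix $i$. Let $\mathcal G$ consist of $\mathcal C_{i,j}$, the seed, $R$, and all values $x_c$ at depths other than $0$ and $j$. Then $\mathcal G$, $V_{i,j}$ and the vector $\zeta\sim\mathcal N(0,\tau_j^2I)$ of depth-$j$ values are independent.

Given $\mathcal G$, the variable $V_{i,j}$ affects $x$ only through the term

$$
u=S_i\epsilon-\sum_{l>j}\big[x_{c_{i,l}}+(2J_{i,l}-b-1)\nu_l\big]
$$

in (8). By (5), $\mathbb E|u|\le\rho\tau_j$. Up to a known constant, each observed number has the form $\langle w_t,\zeta\rangle+\alpha_tu$, where $(w_t,\alpha_t)$ is determined by $\mathcal G$ and the earlier observations.

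Stop the experiment at the outset if $c_{i,j}\in R$. Otherwise, stop it just before answering the first round whose queries, together with the earlier ones, expose $c_{i,j}$ in $U_i$. A stop occurs within $j$ rounds exactly on $E_i$.

For the observations actually made, take a vector $y$ witnessing that $c_{i,j}$ is hidden. Replacing $(\zeta,u)$ by $(\zeta+y,u+1)$ changes no root value, by (8). It also changes no revealed value and no answer. Hence $\alpha_t=-\langle w_t,y\rangle$ for all these observations.

Apply Gram–Schmidt to the observations in order. This preserves the last identity and makes the $w_t$ orthonormal, after discarding observations with $w_t=0$, for which $\alpha_t=0$ too. Given the past, each remaining observation has law $\mathcal N(\alpha_tu,\tau_j^2)$. Bessel's inequality gives $\sum_t\alpha_t^2\le2$ along every transcript. By the chain rule, the stopped transcripts under two values $u$ and $u'$ have Kullback–Leibler divergence at most $(u-u')^2/\tau_j^2$.

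By Pinsker's inequality, the unstopped transcripts satisfy

$$
\mathrm{TV}\big(\mathrm{Law}(T_j\mid\mathcal G,u),\ \mathrm{Law}(T_j\mid\mathcal G,u')\big)\le\mathbb P(E_i\mid\mathcal G,u)+\frac{|u-u'|}{\tau_j}.
$$

Generate $u'$ from an independent copy of $V_{i,j}$ and take expectations. Convexity of total variation yields $\Delta_{i,j}\le\mathbb P(E_i)+2\rho$. With (9), this gives $\Delta_j\le\Delta_{j-1}+4\rho$. ∎

**Completing the proof.** Lemma 2 gives $\Delta_k\le1/8$. For any point $p_i$ determined by $J_i$, let $W_i$ be the event that $S_i(\hat\theta_i-p_i)\ge0$. The difference $\hat\theta_i-p_i$ is a function of $(\mathcal C_{i,k},T_k)$, and $V_{i,k}=S_i$. So $\mathbb P(W_i)\ge1/2-\Delta_{i,k}$, and

$$
\frac1d\sum_i\mathbb P(W_i\cap\mathcal A)\ge\frac14.\tag{10}
$$

For (a), write $L(\theta)=d^{-1}\sum_iL_i(\theta_i)$. Each $L_i$ has a minimizer in $[0,d^{-1/2}]$, so the ball constraint does not affect the minimum. Let $p_i$ be the midpoint of leaf $J_i$, and let $\omega_0=b^{-k}d^{-1/2}/4$.

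If $\omega\le\omega_0$, every point within $\omega_0$ of $p_i$ is at distance at least $\omega$ from all atoms. On that interval, $L_i'=2F_i-1=2S_i\epsilon$. By convexity, $L_i(\hat\theta_i)-\min L_i\ge2\epsilon\omega_0$ on $W_i\cap\mathcal A$. By (10), some distribution in the family has $\mathbb E\,\mathcal E(\hat\theta)\ge\epsilon\omega_0/2$.

For (b), let $p_i$ be the total length assigned to the pairs whose endpoints lie to the left of the interior of leaf $J_i$. Then $F_i(p_i)=1/2+S_i\epsilon$. The density is at most $3/2$, so $|\hat\theta_i-\theta_i^\star|\ge2\epsilon/3$ on $W_i\cap\mathcal A$. By (10), some distribution has $d^{-1}\mathbb E\|\hat\theta-\theta^\star\|^2\ge\epsilon^2/9$.

Both claims now follow from (6). ∎

### B.2 Proof of Theorem 2

Fix $0<\gamma\le1/18$, and let $\xi$ be the perturbation at level $\gamma$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|\le K/\gamma$. For $\|w\|\le4$ and measurable $f$ with values in $[0,4]$,

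$$
\mathbb Ef(\xi+w)\le e^\gamma\,\mathbb Ef(\xi)+4/m.\tag{11}
$$

For the first perturbation law, this holds because the density ratio is at most $e^\gamma$. For the Gaussian law, the log density ratio under the shifted law is $\mathcal N(\lambda^2/2,\lambda^2)$ with $\lambda^2\le\gamma^2/(8\log m)$. It exceeds $\gamma$ with probability at most $e^{-\gamma^2/(8\lambda^2)}\le1/m$.

For a continuous function $G$ on $\Theta$, define

$$
\Psi(G)=\mathbb E_\xi\max_{u\in\Theta}\{G(u)+\langle\xi,u\rangle\},
$$

and let $u_G=u_G(\xi)$ be a measurable maximizer. Directly from the definition,

$$
\max_\Theta G\le\Psi(G),\qquad\Psi(0)\le K/\gamma,\qquad\Psi(G)+\mathbb E_\xi f(u_G)\le\Psi(G+f).\tag{12}
$$

**Lemma 3.** *Let $r$ be affine, with $\|\nabla r\|\le2$ and $|r|\le4$ on $\Theta$. Then:*

*(a) If $\mathbb E_\xi r(u_G)=0$, then $\Psi(G+r-\gamma|r|)\le\Psi(G)+8/m$.*

*(b) In general, $\Psi(G+r+\gamma|r|)\le\Psi(G)+\mathbb E_\xi[r(u_G)+3\gamma|r(u_G)|]+8/m$.*

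*Proof.* Let $\varphi(t)=\alpha t_+-\beta t_-$, with $(\alpha,\beta)=(1-\gamma,1+\gamma)$ in (a) and $(1+\gamma,1-\gamma)$ in (b). Let $u'$ maximize $G+\varphi(r)+\langle\xi,\cdot\rangle$. The point $u''=u_G(\xi+2\nabla r)$ maximizes $G+2r+\langle\xi,\cdot\rangle$.

Adding the two optimality inequalities gives

$$
2r(u')-\varphi(r(u'))\le2r(u'')-\varphi(r(u'')).
$$

The function $2t-\varphi(t)$ is strictly increasing, so $r(u')\le r(u'')$. Since $\varphi$ is increasing, applying (11) in both directions gives

$$
\begin{aligned}
\Psi(G+\varphi(r))-\Psi(G)&\le\mathbb E\varphi(r(u'))\le\mathbb E\varphi(r(u''))\\
&\le\alpha e^\gamma\,\mathbb E\,r(u_G)_+-\beta e^{-\gamma}\,\mathbb E\,r(u_G)_-+8/m.
\end{aligned}
$$

In (a), the two expectations are equal, and $(1-\gamma)e^\gamma\le(1+\gamma)e^{-\gamma}$. In (b), use $(1+\gamma)e^\gamma\le1+3\gamma$ and $(1-\gamma)e^{-\gamma}\ge1-3\gamma$. ∎

Write $\nabla L(\theta)=\mathbb E\nabla\ell_\theta(Z)$. We measure the quality of a list $\pi=(\theta_1,\dots,\theta_m)$ by

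$$
R_\pi(u)=\frac1m\sum_t\langle\nabla L(\theta_t),\theta_t-u\rangle,\qquad\Gamma(\pi)=\max_{u\in\Theta}\{R_\pi(u)-\mathcal E(u)\}.
$$

Taking $u=\theta^\star$ and using convexity shows that

$$
\mathcal E\Big(\frac1m\sum_t\theta_t\Big)\le\frac1m\sum_t\mathcal E(\theta_t)\le\Gamma(\pi).\tag{13}
$$

**Lemma 4.** *Fix a list $\pi$ and a vector $v$, and put $h=h_\pi$. Let $\pi'$ be the output of Step 5 with $h$, $v$ and $\gamma$. Then*

$$
\mathbb E\,\Gamma(\pi')\le14\gamma\,\Gamma(\pi)+3\|v-\mathbb Eh\|+\frac{6K}{\gamma m}.
$$

*Proof.* Let $\theta_t$ denote the new iterates, and let $\mathbb E_{t-1}$ condition on $Z_1,\dots,Z_{t-1}$. Put $r_t(u)=\langle g_t,\theta_t-u\rangle$, which satisfies the hypotheses of Lemma 3. Write $\Gamma=\Gamma(\pi)$ and $\Gamma'=\Gamma(\pi')$.

*Step 1: A regret bound.* Define

$$
\Phi_t(u)=\sum_{s\le t}\big[\langle v,\theta_s-u\rangle+r_s(u)-\gamma|r_s(u)|\big].
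$$

With $G=\Phi_{t-1}-\langle v,\cdot\rangle$, the algorithm sets $\theta_t=\mathbb E_\xi u_G$. Thus $\mathbb E_\xi r_t(u_G)=0$. Lemma 3(a) and (12) give

$$
\Psi(\Phi_t)\le\Psi(G)+\langle v,\theta_t\rangle+8/m\le\Psi(\Phi_{t-1})+8/m.
$$

Consequently $\max\Phi_m\le K/\gamma+8\le2K/\gamma$.

*Step 2: Passing to the population.* Define

$$
f_t(u)=\mathbb E_{t-1}\big[-r_t(u)+3\gamma|r_t(u)|\big],\qquad H_t=\sum_{s\le t}\big[-r_s+\gamma|r_s|-f_s\big].
$$

The function $G=H_{t-1}-f_t$ does not depend on $Z_t$. Lemma 3(b), applied to $-r_t$, and (12) give

$$
\mathbb E_{t-1}\Psi(H_t)\le\Psi(G)+\mathbb E_\xi f_t(u_G)+8/m\le\Psi(H_{t-1})+8/m.
$$

Hence $\mathbb E\max H_m\le2K/\gamma$. So $\Xi=\max(\Phi_m+H_m)$ satisfies $\mathbb E\,\Xi\le4K/\gamma$. Since $\mathbb E_{t-1}g_t=\nabla L(\theta_t)-\mathbb Eh$, we obtain, simultaneously for all $u\in\Theta$,

$$
R_{\pi'}(u)\le\frac{3\gamma}m\sum_t\mathbb E_{t-1}|r_t(u)|+2\|v-\mathbb Eh\|+\frac\Xi m.\tag{14}
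$$

*Step 3: Using the previous round.* Let $A(u;z)$ be the average of the tangent planes of $u\mapsto\ell_u(z)$ at the points of $\pi$. It is affine in $u$ with slope $h(z)$, and it lies below $\ell_u(z)$. Its expectation $A(u)$ equals the average of $L$ over $\pi$ minus $R_\pi(u)$. Therefore

$$
L(\theta^\star)-\Gamma-\mathcal E(u)\le A(u)\le L(\theta^\star)+\mathcal E(u).\tag{15}
$$

The function $D_t(u)=\ell_u(Z_t)-A(u;Z_t)$ is convex and nonnegative, and has subgradient $g_t$ at $\theta_t$. So $-r_t(u)\le D_t(u)-D_t(\theta_t)\le D_t(u)$. By (15),

$$
\mathbb E_{t-1}\,r_t(u)_-\le L(u)-A(u)\le2\mathcal E(u)+\Gamma.
$$

Next, $\mathbb E_{t-1}r_t(u)=\langle\nabla L(\theta_t),\theta_t-u\rangle+A(u)-A(\theta_t)$. By (15) and (13), its average over $t$ is at most

$$
R_{\pi'}(u)+\mathcal E(u)+\Gamma+\Gamma'\le2\mathcal E(u)+\Gamma+2\Gamma'.
$$

Using $|r|=r+2r_-$, we conclude that

$$
\frac1m\sum_t\mathbb E_{t-1}|r_t(u)|\le6\mathcal E(u)+3\Gamma+2\Gamma'.
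$$

Substitute this in (14), use $18\gamma\le1$, and maximize over $u$. This gives

$$
\Gamma'\le9\gamma\Gamma+\Gamma'/3+2\|v-\mathbb Eh\|+\Xi/m.
$$

Rearranging and taking expectations proves the lemma. ∎

**Completing the proof.** In Step 2 of the algorithm, the usual telescoping bound for projected gradient descent gives $\sum_t\langle\nabla\ell_{\theta_t}(Z_t),\theta_t-u\rangle\le2\sqrt m$ for all $u\in\Theta$. The vectors $\nabla L(\theta_t)-\nabla\ell_{\theta_t}(Z_t)$ are martingale differences, and their sum has expected norm at most $\sqrt m$. Hence $\mathbb E\,\Gamma(\pi_0)\le3/\sqrt m$. Since $K^2\le128\,d\min\{d,\log m\}$, this proves the theorem when $K^2>m$.

Otherwise, let $\kappa_j=m^{-1/2}(K^2/m)^{1/2-2^{-j-1}}$ and $\delta=\max_j\delta_j$. Then

$$
18\gamma_j=\kappa_j/\kappa_{j-1}\le1,\qquad K/(\gamma_jm)=18\kappa_j.
$$

The fold in Step 5 is independent of $(\pi_{j-1},v_j)$, so Lemma 4 applies conditionally. It gives

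$$
\mathbb E\,\Gamma(\pi_j)\le\frac79\,\frac{\kappa_j}{\kappa_{j-1}}\,\mathbb E\,\Gamma(\pi_{j-1})+3\delta+108\kappa_j.
$$

By induction, $\mathbb E\,\Gamma(\pi_j)\le486\kappa_j+14\delta$. Applying (13) to $\pi_k$ completes the proof. ∎

## C Proofs from Section 4

### C.1 Proof of Proposition 1

Fix a group and one application of (3). Put $\varepsilon'=|F(\theta')-1/2|$ and $\varepsilon''=|F(\theta'')-1/2|$.

Suppose that $\varepsilon''>x$. At one of the two points $t$ with $F(t)=1/2\pm x$, the increment $\hat F(t)-\hat F(\theta')$ must then differ from its mean by at least $x$. Up to sign, this increment is $d/m$ times a binomial variable with mean at most $m(x+\varepsilon')/d$. Bernstein's inequality gives

$$
\mathbb P(\varepsilon''>x\mid\theta')\le4\exp\Big(-\frac{mx^2}{3d(x+\varepsilon')}\Big).
$$

Integrating, $\mathbb E[(\varepsilon'')^2\mid\theta']\le C(\varepsilon'd/m+d^2/m^2)$.

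By Jensen's inequality and induction, after $j+1$ applications we have $\mathbb E(\varepsilon'')^2\le C_j(d/m)^{2-2^{-j}}$. The density is at least $1/2$, so $|\theta''-\theta_i^\star|\le2\varepsilon''$. The first application uses no unlabeled data, and each later one uses one expectation per group. ∎

### C.2 Proof of Corollary 2

The three fitted scores have the form $X\operatorname{sign}(X^\top\hat\theta_0-\hat Y)$, one for each pilot. They are jointly constant on at most $7d$ cells, determined by the group and by the position of $\hat Y$ relative to the three pilots.

A $(1,7d)$-linearized method with $N=\infty$ can request the cell probabilities, draw multinomial counts with total $N$, and run RePPI on these counts. Its output has the same law as that of RePPI with $N$ unlabeled points. Theorem 1(b), with $k=1$ and $Q=7$, gives the claim. ∎
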